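# A SHARP PRECISION THRESHOLD FOR RECOVERING THE OBSERVATIONS FROM ROBUST SHRINKAGE SCATTER ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the dimension $N$ and the sample size grow proportionally, the robust shrinkage estimator of scatter lies within $N^{-1/2+\epsilon}$ of a regularized sample covariance matrix. Such a matrix conceals the individual observations. We ask how precisely the robust estimator must be known, over a fixed interval of shrinkage parameters, before it stops concealing them.

For complex elliptical data, any aspect ratio, and a regular limiting spectrum without outliers, we find a sharp threshold at the error level $N^{-1/2}\exp(-(1+o(1))\sqrt{2V\log N})$. Here $V$ is the modulus of a condenser formed by the spectrum and the shrinkage interval. Below this level, a decoder that knows the model, and is not required to be efficient, recovers the directions of almost all observations. Above it, the estimators can be rounded so that no decoder correlates with more than a vanishing fraction of them. We deduce the corresponding threshold for the bilinear forms used in adaptive detection.

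## 1. INTRODUCTION

Adaptive detectors summarize their training data $x_1,\dots,x_n\in\mathbb C^N$ by a covariance estimate. For impulsive noise and few samples, a standard choice is the shrinkage version [4] of Tyler's estimator [3], which solves

$$\hat C_N(\rho)=(1-\rho)\frac1n\sum_{i=1}^n\frac{x_ix_i^*}{\frac1Nx_i^*\hat C_N^{-1}(\rho)x_i}+\rho I .$$

Couillet and McKay [5] showed that $\hat C_N(\rho)$ is asymptotically equivalent to a matrix $\hat S_N(\rho)$ which, for every $\rho$, is an affine function of one Gaussian sample covariance matrix (SCM). Kammoun, Couillet and Pascal [1, 2] bounded the remainder by $N^{-1/2+\epsilon}$ in norm and by $N^{-1+\epsilon}$ on each bilinear form, uniformly in $\rho$. Related bounds, some of them non-asymptotic, are given in [6, 7, 8].

An SCM is unchanged when the observations are mixed by a unitary matrix. At the precision of [1], the path $\rho\mapsto\hat C_N(\rho)$ therefore singles out no observation. The robust estimator itself has no such invariance. *At what precision do the observations become visible?*

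We show that this happens just beyond the precision of [1], and abruptly. The path can still conceal the sample at precision $N^{-1/2}(\log N)^{-100}$, whereas precision $N^{-1/2-\epsilon}$ reveals almost all of it. Under a regularity assumption on the spectrum, we locate the transition together with its constant.

Noise thresholds for data reconstruction go back to Dinur and Nissim [9]. Attacks on M-estimators recover one hidden attribute per record [10], or one record when all the others are known [11]. Here no part of the sample is known.

Our problem is also a noisy tensor decomposition. For $n\le N$ and exact data, simultaneous diagonalization [12] applies. Robust versions of Kruskal's theorem [13] lose polynomial factors in precision. The method of [14] reaches rank $(2-\epsilon)N$ for exact generic tensors, and [15] treats much larger ranks for $N\times N\times N$ tensors with independent components. These results do not give our threshold. We have about $\sqrt{\log N}$ usable slices, the ratio $n/N$ is arbitrary, the coefficients depend on the whole sample, and we can afford to lose only a factor $e^{o(\sqrt{\log N})}$. Proposition 1 provides the stability estimate that we need.

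## 2. MAIN RESULTS

Let $x_i=\sqrt{\tau_i}\,z_i$, where the $\tau_i>0$ are arbitrary and the $z_i$ are independent circular Gaussian vectors with covariance $C_N\succ0$. Throughout, we assume that:

- $c_N=N/n\to c\in(0,\infty)$, $\operatorname{tr}C_N=N$ and $\sup_N\|C_N\|<\infty$;
- the eigenvalue distribution $\nu_N$ of $C_N$ converges weakly to $\nu$, with $\nu(\{0\})=0$;
- $\rho$ ranges over a fixed interval $\mathcal R=[\rho_-,\rho_+]$, with $\max(0,1-c^{-1})<\rho_-<\rho_+<1$.

Write $y_i=z_i/\sqrt N$, $Y=[y_1,\dots,y_n]$, $K=Y^*Y$ and $L=\sqrt{\log N}$. Let $\mu_N$ be the empirical distribution of the $n$ eigenvalues of $K$. The letter $M$ denotes constants that may change from line to line, and "w.h.p." means with probability tending to one.

We use three standard facts. First, we may write $Y=Y_0U$, where $Y_0^*Y_0$ is diagonal and $U=[q_1,\dots,q_n]$ is Haar unitary and independent of $Y_0$. Second, by concentration on the sphere, every real function $\varphi$, possibly depending on $Y_0$, satisfies

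$$P\Big(\sqrt n\,\big|\varphi(K)_{ii}-\textstyle\int\varphi\,d\mu_N\big|>x\|\varphi(K)\|\ \Big|\ Y_0\Big)\le2e^{-x^2/M}.\tag{1}$$

Third, Bernstein's inequality and a net argument give, w.h.p. and for all $1\le m\le n$,

$$\max_{|J|\le m}\|K_{JJ}-I\|\le M\sqrt{(m/n)\log(en/m)}.\tag{2}$$

In particular $\|Y\|\le M$ and $\max_i|K_{ii}-1|\le ML/\sqrt n$.

### 2.1. The weights at second order

Let $\gamma_N(\rho)$ solve $1=\int\frac{x}{\gamma_N\rho+(1-\rho)x}\nu_N(dx)$, and put

$$\ell=(1-\rho)c_N,\qquad t=t_N(\rho)=\rho\gamma_N\frac{1-\ell}{\ell},\qquad \hat S_N(\rho)=\rho I+\frac\rho tYY^*.$$

We have $t_N=s(1-\ell)/c_N$, where $s$ is the increasing function of $\rho$ defined by $\int\frac{x}{s+x}d\nu_N=1-\rho$. Hence $t_N$ converges uniformly on $\mathcal R$ to a positive function $t_\infty$, and $t_N'\ge s\ge1/M$.

As in [1], we can write

$$\hat C_N=\rho I+\sum_iw_iy_iy_i^*,\qquad w_i=\frac{\ell}{(1-\ell)d_i},\qquad d_i=y_i^*\hat C_{(i)}^{-1}y_i,$$

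where the index $(i)$ removes the term in $y_iy_i^*$. Let $\tilde d_i=y_i^*\hat S_{(i)}^{-1}y_i$. We use the following result of [1, Section 2.2], proved in [2, Section 3.1]: for every $\epsilon>0$,

$$\sup_{\rho\in\mathcal R}\max_i\Big(N^{\frac12-\epsilon}|\tilde d_i-\gamma_N|+N^{1-\epsilon}|d_i-\tilde d_i|\Big)\xrightarrow{\rm a.s.}0 .$$

Set $p_i=[K(K+t)^{-1}]_{ii}$, and let $\bar p$ be the average of the $p_i$. The rank-one inversion formula gives $\tilde d_i/\gamma_N=\frac{1-\ell}{\ell}\frac{p_i}{1-p_i}$. Thus $p_i=\ell+O(N^{-1/2+\epsilon})$, and a Taylor expansion yields, w.h.p. and uniformly in $i$ and $\rho$,

$$w_i(\rho)=\bar w(\rho)\big(1-f_\rho(K)_{ii}\big)+O(N^{-0.9}),\qquad \sqrt n\,|f_\rho(K)_{ii}|\le\log N,\tag{3}$$

where

$$f_\rho(\lambda)=\frac{1}{\ell(1-\ell)}\Big(\frac\lambda{\lambda+t}-\bar p\Big),\qquad \bar w=\frac\rho t\Big(1-\frac{\bar p-\ell}{\ell(1-\ell)}\Big).$$

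The second bound in (3) follows from (1) on a fine grid of values of $\rho$. Note that $\int f_\rho\,d\mu_N=0$, and that $\bar w=\rho/t+o(1)$ depends on the sample only through $YY^*$.

### 2.2. The threshold

We begin with a heuristic. By (3), observation $i$ carries the random curve $\rho\mapsto\sqrt nf_\rho(K)_{ii}$. Observations whose curves cannot be told apart can be mixed, as in an SCM. The curves are Cauchy transforms, so their $j$-th principal component should have size $e^{-Vj}$ for some $V$. At resolution $e^{-aL}$, the number of distinguishable curves is then about

$$\prod_j\max(1,e^{aL-Vj})\approx N^{a^2/(2V)}.$$

The observations should separate when this number reaches $n$. The link between $V$ and potential theory is classical for analytic functions [16] and Cauchy matrices [17].

**Assumption 1.** Apart from a possible atom at $0$, the limit $\mu$ of $\mu_N$ is carried by a finite union $\mathcal E$ of compact intervals of positive length, and has an almost everywhere positive density there. The largest distance from an eigenvalue of $K$ to $\mathcal E\cup\{0\}$ tends to zero in probability.

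By [19, 20], this holds for white noise, and whenever the eigenvalues of $C_N$ take finitely many fixed values with positive limiting proportions. Let $\mathcal F=-t_\infty(\mathcal R)\subset(-\infty,0)$. The modulus of the condenser $(\mathcal E,\mathcal F)$ is

$$V=\min_{\sigma_1,\sigma_2}\iint\log\frac1{|x-y|}\,d(\sigma_1-\sigma_2)(x)\,d(\sigma_1-\sigma_2)(y)\in(0,\infty),\tag{4}$$

where $\sigma_1$ and $\sigma_2$ range over probability measures on $\mathcal E$ and $\mathcal F$.

The estimator depends only on the lines spanned by the $u_i=x_i/\|x_i\|$, so only these can be recovered. A *decoder* is a measurable map from a path $(\check C(\rho))_{\rho\in\mathcal R}$ to $n$ unit vectors $v_1,\dots,v_n$. It may depend on the model, including $C_N$, and its running time is unrestricted. Its overlap with the sample is

$$\mathrm{Ov}=\frac1n\sum_{i=1}^n\max_l|v_l^*u_i|^2 .$$

**Theorem 1.** *Let Assumption 1 hold, fix $a>0$, and set $\delta_N=N^{-1/2}e^{-a\sqrt{\log N}}$.*

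*(i) If $a>\sqrt{2V}$, there is a decoder, reading $O(\sqrt{\log N})$ values of $\rho$, which w.h.p. achieves $\mathrm{Ov}=1-o(1)$ uniformly over all paths satisfying*

$$\sup_{\rho\in\mathcal R}N^{-1/2}\|\check C(\rho)-\hat C_N(\rho)\|_F\le\delta_N .$$

*(ii) If $a<\sqrt{2V}$, there are $\theta>0$ and a Hermitian path $\check C$, built from $z_1,\dots,z_n$ and the model, such that w.h.p.*

$$\sup_{\rho\in\mathcal R}\|\check C(\rho)-\hat C_N(\rho)\|\le\delta_N ,$$

*and on which every decoder has $\mathrm{Ov}=O(N^{-\theta})$ w.h.p.*

*Without Assumption 1, there are constants $0<a_-\le a_+<\infty$ such that the conclusion of (i) holds for $a>a_+$ and that of (ii) for $a<a_-$.*

Since $N^{-1/2}\|\cdot\|_F\le\|\cdot\|$, the threshold is the same in both norms. The rest of this section proves the theorem. We write $\eta=e^{-aL}$.

### 2.3. Proof of concealment

We round the curves so that few distinct ones remain. The rounded path then depends only on the SCMs of groups of observations, and most observations lie in large groups.

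*Step 1: expansion of the curves.* Choose $V_-<V$ with $a^2<2V_-$. By Gonchar's theorem [18], the infimum of $\max_{\mathcal E}|r|/\min_{\mathcal F}|r|$ over rational functions of degree at most $s$ is $e^{-(V+o(1))s}$. Take such a function $r_0$, with ratio strictly below $e^{-V_-s}$ and, after a small perturbation, no pole at $0$. Replace it by a multiple of $z\,(r_0(z)\overline{r_0(\bar z)})^m$ with $m$ large.

We obtain a fixed real rational function $r=P/Q$ in lowest terms, of degree at most a new integer $s$, such that $|r|\le e^{-V_-s}$ near $\mathcal E\cup\{0\}$ and $|r|\ge1$ near $\mathcal F$. For $\lambda$ and $z$ in these respective neighbourhoods,

$$\frac1{\lambda-z}=\frac{Q(\lambda)P(z)-P(\lambda)Q(z)}{(\lambda-z)\,Q(\lambda)P(z)}\sum_{b\ge0}\frac{r(\lambda)^b}{r(z)^b}.$$

The numerator divided by $\lambda-z$ is a polynomial of degree less than $s$ in $\lambda$. Taking $z=-t_N(\rho)$ gives, w.h.p.,

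$$\sqrt nf_\rho(K)_{ii}=\sum_{b\ge0}\sum_{j=0}^{s-1}\alpha_{ibj}\,\chi_{bj}(\rho).$$

Here the $\chi_{bj}$ are real, deterministic and uniformly bounded, and

$$\alpha_{ibj}=\sqrt n\Big(\varphi_{bj}(K)_{ii}-\int\varphi_{bj}\,d\mu_N\Big),\qquad\varphi_{bj}(\lambda)=\frac{\lambda^jr(\lambda)^b}{Q(\lambda)}.$$

By (1), w.h.p. $|\alpha_{ibj}|\le(b+1)e^{-V_-sb}\log N$ for all $i,b,j$.

*Step 2: rounding.* Round each $\alpha_{ibj}$ towards zero to a multiple of $\eta/L^3$, and call the resulting array the *label* of $i$. If the preceding events fail, give every index the zero label. Only $O(L)$ coefficients can survive, so the number of possible labels is at most

$$\exp\Big(s\sum_{b\ge0}(aL-V_-sb)_++O(L\log L)\Big)=N^{\frac{a^2}{2V_-}+o(1)}\le N^{1-4\theta}$$

for some $\theta>0$.

Let $\check f_i(\rho)$ be the rounded version of $f_\rho(K)_{ii}$. The rounding error is $O(n^{-1/2}\eta/L^2)$. By (3), the path

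$$\check C(\rho)=\rho I+\bar w(\rho)\sum_i\big(1-\check f_i(\rho)\big)y_iy_i^*$$

has the required precision. It is a function of the matrices $S_g=\sum_{i\text{ has label }g}y_iy_i^*$.

*Step 3: the groups conceal their members.* Call $i$ *exposed* if $|v_l^*y_i|^2>N^{-\theta}$ for some $l$. Groups with fewer than $N^{3\theta}$ members contain at most $N^{1-\theta}$ indices in total. Suppose the larger groups contain at least $3N^{1-\theta}$ exposed indices. We can then select a set $J$ of at least $N^{1-\theta}$ of them, using at most half of each group, and a witness $l(i)$ for each $i\in J$.

The labels depend on the data, so we take a union bound. Fix a deterministic labelling, such a set $J$, and the witnesses. Apply the decoder to the path built from the corresponding $(S_g)$. Given $(S_g)$, the vectors $v_l$ are fixed, and the data matrices of the groups are fixed matrices multiplied on the right by independent Haar unitaries.

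Reveal the columns of these unitaries indexed by $J$ one at a time. Each is uniform on a complex sphere of dimension at least $N^{3\theta}/2$. On the event $\max_g\|S_g\|\le M$, each is therefore exposed by its witness with conditional probability at most $\exp(-N^{2\theta}/M)$. The total probability is at most

$$(N(n+1))^n\exp(-N^{1+\theta}/M)+o(1)\to0 .$$

Hence w.h.p. at most $4N^{1-\theta}$ indices are exposed. Since $\|y_i\|\to1$ uniformly, this proves (ii). Without Assumption 1, the same argument applies with $[0,M]$ in place of $\mathcal E$. $\square$

### 2.4. The signatures of the observations

Take nodes $\rho_0,\dots,\rho_k\in\mathcal R$ with $k\asymp L$, and let $t_j=t_N(\rho_j)$. Call the nodes *admissible* if $|t_j-t_l|\ge|j-l|/(Mk)$. Equispaced nodes are admissible. For $1\le j,l\le k$, define

$$\phi_j=f_{\rho_j}-f_{\rho_0},\qquad \xi_i=\big(\sqrt n\,\phi_j(K)_{ii}\big)_{j}\in\mathbb R^k,\qquad \Sigma_{jl}=\int\phi_j\phi_l\,d\mu_N .$$

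We call $\xi_i$ the *signature* of observation $i$.

**Lemma 1.** *(a) For admissible nodes, w.h.p. $\|\Sigma^{-1/2}\|\le e^{M_0k}$, where $M_0$ depends only on the model and the admissibility constant.*

*(b) Under Assumption 1, for any $V_+>V$ and $k\asymp L$, there are deterministic admissible nodes with $\det\Sigma\ge e^{-V_+k^2}$ w.h.p.*

*Proof.* Let $\omega=(\log N)^{-2}$. We first show that, w.h.p.,

$$\int_B\lambda\,\mu_N(d\lambda)\le M\omega\quad\text{for every interval }B\text{ of length }\omega.\tag{5}$$

Write $K=\frac1n\sum_{b\le N}\vartheta_b\,e_be_b^*$, with bounded $\vartheta_b>0$ and independent standard Gaussian $e_b\in\mathbb C^n$. Let $z=x+\mathrm i\omega$ with $x\in\omega\mathbb Z\cap[0,M]$, and let $m=\frac1n\operatorname{tr}(K-z)^{-1}$. Then

$$1+zm=\frac1n\sum_b\frac{\pi_b}{1+\pi_b},\qquad \pi_b=\frac{\vartheta_b}ne_b^*(K_{(b)}-z)^{-1}e_b .$$

Concentration of quadratic forms and the rank-one perturbation bound give $\pi_b=\vartheta_bm+O(N^{-1/3})$ w.h.p., for all $b$ and $z$. Both $|1+\pi_b|$ and $|1+\vartheta_bm|$ are at least $\omega/|z|$. Therefore

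$$1+zm=\frac1n\sum_b\frac{\vartheta_bm}{1+\vartheta_bm}+O(N^{-1/4}).$$

Multiply by $\bar m$, take imaginary parts, and use $\operatorname{Im}m\ge\omega/M$. This gives $\frac1n\sum_b|\frac{\vartheta_bm}{1+\vartheta_bm}|^2\le1+o(1)$. By Cauchy–Schwarz, $|zm|\le M$. Thus $\mu_N([x-\omega,x+\omega])\le2\omega|m|\le M\omega/|z|$, which proves (5).

(a) For $v\in\mathbb R^k$, write $\sum_jv_j\phi_j(\lambda)=P(\lambda)/\prod_{j=0}^k(\lambda+t_j)$ with $\deg P\le k+1$. For $j\ge1$, admissibility gives

$$|P(-t_j)|\ge \frac{|v_j|}{M}\,\frac{j!\,(k-j)!}{(Mk)^{k}}\ge e^{-Mk}|v_j| .$$

Fix a small $\epsilon>0$ and a bounded interval containing the spectrum and the points $-t_j$. By the Remez inequality, $|P|\ge(\epsilon/M)^{k+1}\sup|P|$ on this interval, outside at most $k+2$ subintervals of total length at most $\epsilon$. By (5), these have $\lambda\mu_N(d\lambda)$-mass at most $M(\epsilon+(k+2)\omega)\le1/4$, while the total mass tends to one. Hence $v^T\Sigma v\ge e^{-Mk}\|v\|^2$.

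(b) We can choose measures in (4) with energy $V'<V_+$ such that:

- $\sigma_2$ has a bounded density supported in the interior of $\mathcal F$;
- $\sigma_1=\psi\mu$, with $\psi$ continuous and compactly supported in $(0,\infty)$.

To do so, contract the minimizers slightly within each interval and mollify them. Then approximate the first density in $L^2$, using that the density of $\mu$ is positive almost everywhere on $\mathcal E$ and, by (5), locally bounded on $(0,\infty)$. Take $-t_j$ to be the $\frac{j+1}{k+2}$-quantile of $\sigma_2$. These nodes are admissible.

Let $G$ be the Gram determinant of $1,(\lambda+t_0)^{-1},\dots,(\lambda+t_k)^{-1}$ in $L^2(\mu_N)$. Passing to the basis $1,f_{\rho_0},\phi_1,\dots,\phi_k$ and applying Fischer's inequality gives $\det\Sigma\ge e^{-Mk}G$. By the formulas of Andréief and Cauchy,

$$G=\frac1{(k+2)!}\int D^2\,d\mu_N^{\otimes(k+2)},\qquad |D|=\frac{\prod_{b<b'}|\lambda_b-\lambda_{b'}|\prod_{j<l}|t_j-t_l|}{\prod_{b,j}(\lambda_b+t_j)} .$$

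At the cost of a factor $e^{-Mk}$, draw the $\lambda_b$ from the probability measure proportional to $\psi\mu_N$. Let $\tilde D$ be $|D|$ with each $|\lambda_b-\lambda_{b'}|$ replaced by its maximum with $\omega$. Weak convergence gives $\mathbb E\log\tilde D^2=-(V'+o(1))k^2$. The logarithmic singularities are uniformly integrable by (5) and by admissibility.

By (5) again, $\tilde D=|D|$ except with probability $O(k^2\omega)=O(1/\log N)$. Since $|\log\tilde D|\le Mk^2\log(1/\omega)$, conditioning on $\tilde D=|D|$ changes the mean by $o(k^2)$. Jensen's inequality now gives $\log G\ge-(V'+o(1))k^2$. $\square$

**Lemma 2.** *Take admissible nodes, and condition on $Y_0$ with $\|Y_0\|\le M$ and $\|\Sigma^{-1/2}\|\le e^{M_0k}$. For $i\ne l$, the vectors $\Sigma^{-1/2}\xi_i$ and $\Sigma^{-1/2}\xi_l$ can be coupled with two independent copies of a vector $g\in\mathbb R^k$, with errors at most $N^{-1/3}$ outside an event of probability $N^{-10}$. Moreover:*

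- *$g$ has density at most $M^k$;*
- *$P(|s^Tg|>x)\le2e^{-x^2/M}$ for unit $s$ and $x\le N^{1/3}$;*
- *$\mathbb E\|g\|^2=k$ and $\operatorname{Var}\|g\|^2\le Mk$.*

*Proof.* Let $\Psi$ be the $k\times n$ matrix with columns $n^{-1/2}\Sigma^{-1/2}(\phi_j(\lambda))_j$, where $\lambda$ runs over the diagonal of $Y_0^*Y_0$. Its rows are orthonormal, each row sums to zero, and its entries are at most $N^{-1/2+o(1)}$. We have $\Sigma^{-1/2}\xi_i=n\Psi|q_i|^2$, with the square taken entrywise.

Construct $q_i,q_l$ by Gram–Schmidt from independent standard Gaussian vectors $e,e'$. Then $\sqrt nq_i=\alpha_1e$ and $\sqrt nq_l=\alpha_2e'+\alpha_3e$. Outside an event of probability $N^{-10}$, Bernstein's inequality shows that $\alpha_1-1$, $\alpha_2-1$ and $\alpha_3$ are $O(N^{-0.49})$, and that $\Psi|e|^2$, $\Psi|e'|^2$ and $\Psi(\bar e\circ e')$ are $O(N^{0.01})$. This gives the coupling with $g=\Psi|e|^2$.

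The coordinates of $|e|^2$ are independent standard exponential variables. By [21], an orthogonal projection onto $k$ dimensions of a vector whose independent coordinates have densities at most one has density at most $M^k$. The tail bound is Bernstein's inequality, and the moments follow by direct expansion. $\square$

Let $n_0=n/(\log N)^{10}$. Call a set *sparse* if it has at most $n_0$ elements. Call a matrix *doubly sparse* if each of its rows and columns has sparse support.

Consider a family of at most $n$ pairs $(y_i,h_i)\in\mathbb C^N\times\mathbb R^k$, and write $G_j=\operatorname{diag}((h_{ij})_i)$. We call it *$(\Lambda,\zeta)$-regular* if $\|Y\|\le\Lambda$, $\Lambda^{-1}\le\|h_i\|\le\Lambda$ for all $i$, and the following hold.

- **(R1)** $\|K_{JJ}-I\|\le\zeta$ for every sparse $J$.
- **(R2)** $\{i:|s^Th_i|>\zeta\}$ is sparse for every unit $s\in\mathbb R^k$.
- **(R3)** For every unit vector $v$ and every sparse $J$,
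$$\sum_j\|YG_jv\|^2\ge\sum_j\|G_jv\|^2-\zeta,\qquad\sum_j\|((K-I)G_jv)_J\|^2\le\zeta^2 .$$
- **(R4)** $\|YEY^*\|_F\ge\frac12\|E\|_F$ for every doubly sparse $E$.

**Lemma 3.** *Fix $\beta>0$, take equispaced nodes with $k=\lfloor\beta L\rfloor$, and set $h_i=k^{-1/2}\Sigma^{-1/2}\xi_i$. There are a constant $\Lambda$ and a sequence $\zeta_N\to0$ such that, w.h.p., deleting at most $n\eta^2$ indices leaves a $(\Lambda,\zeta_N)$-regular family.*

*Proof.* For the statements involving the $h_i$, we condition on $Y_0$ as in Lemma 2, with also $\frac1n\operatorname{tr}K=1+o(1)$. By Lemma 2 and a net of the sphere,

$$P\big(\|h_i\|\notin[\Lambda^{-1},\Lambda]\big)\le(M/\Lambda)^k+2\cdot5^ke^{-\Lambda^2k/M}+N^{-10}.$$

This is at most $\eta^3$ for large $\Lambda$. By Markov's inequality, w.h.p. there are at most $n\eta^2$ such indices, and these are the ones we delete.

Properties (R1)–(R4) pass to subfamilies. It therefore suffices to prove them for the full family, with each $h_i$ replaced by its projection on the ball of radius $\Lambda$. It also suffices to treat each fixed $\zeta>0$. Property (R1) follows from (2).

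*Proof of (R2).* Take a $\zeta/(4\Lambda)$-net of the unit sphere, of size $N^{o(1)}$. For $s$ in the net, bound the indicator of $|s^Th|\ge\zeta/2$ by a Lipschitz function with values in $[0,1]$ that vanishes for $|s^Th|\le\zeta/4$. By Lemma 2, its average over the $h_i$ has mean at most $2e^{-\zeta^2k/M}+O(N^{-1/3})=o(n_0/n)$ and variance $O(N^{-1/3})$. Chebyshev's inequality and a union bound give (R2).

*Proof of (R3).* Let $H$ be the matrix with rows $h_i^T$, and let $D_v=\operatorname{diag}(v)$, so that the $G_jv$ are the columns of $D_vH$. By (R2), $\|H\|\le\epsilon_N\sqrt n$ w.h.p., for some $\epsilon_N\to0$. Bernstein's inequality, applied to the entries of $\Psi\operatorname{diag}(|e|^2)\Psi^T$, gives $\max_i\|\Psi D_{q_i}\|\le2/\sqrt n$ w.h.p.

Let $\mathcal U$ be the set of $U$ satisfying these two bounds. It is invariant under permutations and phase changes of the columns. Since $|q|^2-|q'|^2=\operatorname{Re}(\overline{(q+q')}\circ(q-q'))$,

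$$\|H(U)-H(U')\|_F\le4\sqrt{n/k}\,\|U-U'\|_F\qquad(U,U'\in\mathcal U).$$

Fix a large $T$. Let $|J|\le2n/T^2$, and let $b$ vanish on $J$, with $\|b\|\le1$ and $\|b\|_\infty\le T/\sqrt n$. Consider the bounded functions

$$F_1=\|YD_bH\|_F,\qquad F_2=\|Y_J^*YD_bH\|_F .$$

On $\mathcal U$ they are Lipschitz in $U$, with constant $MT(\epsilon_N+k^{-1/2})=o(1)$. Extend them to the unitary group with the same constant. A $\kappa$-Lipschitz function of a Haar unitary deviates from its mean by more than $x$ with probability at most $2e^{-nx^2/(M\kappa^2)}$ [22]. Since $\kappa=o(1)$, this survives a union bound over all $J$ and over nets of vectors $b$ of size $e^{O(n)}$. Both functions are $M$-Lipschitz in $b$, so they concentrate uniformly in $(b,J)$.

Changing the phases of the columns of $U$ leaves $H$ unchanged. Cross terms therefore have zero mean, and

$$\mathbb E[F_1^21_{\mathcal U}]=\|b\|^2\,\mathbb E[K_{11}\|h_1\|^21_{\mathcal U}]=\|b\|^2+o(1),\qquad \mathbb E[F_2^21_{\mathcal U}]\le\Lambda^2|J|\,\mathbb E|K_{12}|^2\le\frac M{T^2}.$$

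Lemma 2 also gives $\frac1n\sum_i|\|h_i\|^2-1|\to0$ in probability, so that $\|D_bH\|_F^2=\|b\|^2+o(1)$. Hence, w.h.p. and uniformly,

$$F_1^2=\|D_bH\|_F^2+o(1),\qquad F_2\le M/T+o(1).$$

Now take a unit vector $v$ and a sparse set. Enlarge the set to $J$ by adding the indices with $|v_i|>T/\sqrt n$, and write $v=v'+b$, with $v'$ supported on $J$ and $b$ off $J$. In (R3), the terms involving only $v'$ are controlled by $\|K_{JJ}-I\|\le MT^{-1/2}$, from (2). The term quadratic in $b$ in the first inequality is $F_1^2$. Its cross term, and the contribution of $b$ to the second inequality, are controlled by $F_2$. Taking $T$ large proves (R3).

*Proof of (R4).* Sketches of doubly sparse matrices were studied in [25]. To get a bound uniform over supports, we use chaining in operator norm, as in [23], and entry sampling, as in [24]. We no longer condition on $Y_0$.

Let $\mathcal S$ be the set of doubly sparse matrices with $\|E\|_F\le1$. Let $\bar Y$ be the Euclidean projection of $Y$ on $\{\|Y\|\le M\}$, so that $\bar Y=Y$ outside an event of exponentially small probability. Put $X_E=\|\bar YE\bar Y^*\|_F^2$. By Wick's formula, uniformly on $\mathcal S$,

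$$\mathbb EX_E=\|E\|_F^2+N^{-2}\operatorname{tr}(C_N^2)\,|\operatorname{tr}E|^2+o(1).$$

The difference $X_E-X_{E'}$ is Lipschitz in $Y$, with constant $M\|E-E'\|\,\|E+E'\|_F$. By Gaussian concentration and Dudley's inequality,

$$\mathbb E\sup_{\mathcal S}|X_E-\mathbb EX_E|\le\frac M{\sqrt N}\int_0^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon,\tag{6}$$

where $\mathcal N(\epsilon)$ is the covering number of $\mathcal S$ in operator norm.

For $\epsilon<1/n$ we use the volume bound $\log\mathcal N(\epsilon)\le2n^2\log(M/\epsilon)$. For $\epsilon\ge1/n$, keep each nonzero entry of $E$ independently with probability $\min(1,m|E_{il}|^2+m/(nn_0))$, and divide it by that probability. On average at most $2m$ entries are kept. The errors are centered, have variance at most $1/m$, and are bounded by $\sqrt{nn_0}/m$.

With $m=M\sqrt{nn_0}\,\epsilon^{-2}\log n$, the matrix Bernstein inequality yields an $\epsilon/4$-approximation with at most $8m$ nonzero entries. Discretizing these entries gives $\log\mathcal N(\epsilon)\le Mm\log n$. Thus (6) is $O((n_0/n)^{1/4}\log^2n)=o(1)$, which proves (R4). $\square$

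### 2.5. Stability of the decomposition

The next statement is deterministic. It says that two regular families with nearly the same weighted covariance matrices differ essentially by a mixing of observations with nearly equal weights.

**Proposition 1.** *There is an absolute constant $M_1$ with the following property. Fix $\Lambda$, let $\zeta$ be small enough and $k$ large enough, and let $(y_i,h_i)$ and $(y'_l,h'_l)$ be $(\Lambda,\zeta)$-regular. With $G_0$ and $G'_0$ identity matrices, set*

$$T_j=YG_jY^*-Y'G'_jY'^*,\qquad\Delta^2=\sum_{j=0}^k\|T_j\|_F^2 .$$

*Then there is a matrix $W=(W_{il})$ such that, for every set $J$ of columns and all real diagonal $D,D'$,*

$$\|Y-Y'W^*\|_F\le e^{M_1k}\Delta,\qquad\|W_{\cdot J}\|_F\le M\sqrt{|J|}+e^{M_1k}\Delta,\tag{7}$$

$$\|DW-WD'\|_F\le M\|YDY^*-Y'D'Y'^*\|_F+e^{M_1k}\Delta\,(\|D\|+\|D'\|).\tag{8}$$

*Here $M$ depends only on $\Lambda$.*

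*Proof.* Below, $\lesssim$ and $O(\cdot)$ hide constants depending only on $\Lambda$. The letter $\Gamma$ denotes factors bounded by the $k$-th power of an absolute constant. Put $s_i=h_i/\|h_i\|$ and $s'_l=h'_l/\|h'_l\|$. By (R2), both patterns

$$\{(i,l):|s_i^Ts'_l|>\Lambda\zeta\},\qquad\{(i,i'):|s_i^Ts_{i'}|>\Lambda\zeta\}\tag{9}$$

are doubly sparse.

*Step 1: local regression.* Partition the unit sphere of $\mathbb R^k$ into at most $81^k$ cells of diameter at most $1/20$. Write $i\sim l$ if the cells of $s_i$ and $s'_l$ contain points $s,s'$ with $|s^Ts'|\ge1/2$. Then $i\sim l$ implies $|s_i^Ts'_l|\ge2/5$, and $i\not\sim l$ implies $|s_i^Ts'_l|<1/2$.

Project each $y_i$ on the span of $\{y'_l:i\sim l\}$, and each $y'_l$ on the span of $\{y_i:i\sim l\}$. This gives

$$Y=Y'W^*+R,\qquad Y'=YW'+R',$$

where $W$ and $W'$ are supported on $\sim$, and the columns of the residuals satisfy

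$$y_l'^*r_i=y_i^*r'_l=0\qquad\text{for }i\sim l.\tag{10}$$

Indices in one cell are projected on the same sparse family. By (R1), the corresponding blocks of $W$ and $W'$ have norm $O(1)$. So $\|W\|,\|W'\|\le\Gamma$, and the columns of $W'$ have norm $O(1)$. For real diagonal $D,D'$ we have the identity

$$YDY^*-Y'D'Y'^*=Y(DW-W'D')Y'^*+YDR^*-R'D'Y'^*.\tag{11}$$

*Step 2: a version of (R4) for two families.* We claim that every $E$ supported on $\sim$ satisfies

$$\|E\|_F\lesssim\|YEY'^*\|_F+\Gamma\Delta\|E\|.\tag{12}$$

Put $\tilde E_{il}=E_{il}/(s_i^Th'_l)$ for $i\sim l$, and zero elsewhere. On a pair of related cells,

$$s_i^Ts'_l=s^Ts'+(s_i-s)^Ts'_l+s^T(s'_l-s').$$

The last two terms define a Schur multiplier of norm at most $1/10$. By a Neumann series, entrywise division by $s_i^Ts'_l$ has norm at most $5/2$ on this block. Summing over blocks gives $\|\tilde E\|\le\Gamma\|E\|$.

Let $e_i$ and $\tilde e_i$ be the rows of $E$ and $\tilde E$. Set $D_i=\sum_js_{ij}G_j$ and $D'_i=\sum_js_{ij}G'_j$, so that $\tilde e_iD'_i=e_i$. The entries of $D'_i$ exceeding $\zeta$ in modulus form a sparse set, which contains the support of $\tilde e_i$. Applying (R1) on this set gives

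$$\tilde e_iY'^*\,(Y'D'_iY'^*)=e_iY'^*+O(\zeta\|e_i\|).$$

On the other hand, let $f_i$ be the row $\tilde e_iY'^*YD_i$ with its coordinates outside the second pattern in (9) set to zero. Then

$$\tilde e_iY'^*\,(YD_iY^*)=f_iY^*+O(\zeta\|e_i\|).$$

The two left-hand sides differ by $\tilde e_iY'^*\sum_js_{ij}T_j$. The squared norms of these differences sum to at most $\sum_j\|\tilde EY'^*T_j\|_F^2\lesssim\|\tilde E\|^2\Delta^2$. Hence the doubly sparse matrix $F$ with rows $f_i$ satisfies

$$\|EY'^*-FY^*\|_F\lesssim\zeta\|E\|_F+\Gamma\Delta\|E\| .$$

By (R1), $\|E\|_F\lesssim\|EY'^*\|_F$. By (R4), $\|FY^*\|_F\lesssim\|YFY^*\|_F$. Combining these three bounds and absorbing the term $\zeta\|E\|_F$ proves (12).

*Step 3: the residuals are small.* Let $x^2=\|R\|_F^2+\|R'\|_F^2$. For $1\le j\le k$, identity (11) reads

$$T_j=YE_jY'^*+X_j,\qquad E_j=G_jW-W'G'_j,\qquad X_j=YG_jR^*-R'G'_jY'^*.$$

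Since $\sum_j\|X_j\|_F^2\lesssim x^2$, inequality (12) gives

$$\Big(\sum_j\|E_j\|_F^2\Big)^{1/2}\lesssim x+\Gamma\Delta.\tag{13}$$

Next let $S=\sum_i\|h_i\|^2\|r_i\|^2+\sum_l\|h'_l\|^2\|r'_l\|^2$, so that $S\ge x^2/\Lambda^2$. The first part of (R3), applied to the columns of $R^*$ and $R'^*$, gives

$$\sum_j\|X_j\|_F^2\ge S-\zeta x^2-2\sum_{i,l}|h_i^Th'_l|\,|y_i^*r'_l|\,|y_l'^*r_i| .$$

Pairs outside the first pattern in (9) contribute $O(\zeta x^2)$ to the last term. Pairs with $i\sim l$ contribute nothing, by (10). Each remaining pair has $|s_i^Ts'_l|<1/2$, and so contributes at most

$$\tfrac12\big(\|h'_l\|^2|y_i^*r'_l|^2+\|h_i\|^2|y_l'^*r_i|^2\big).$$

These pairs form a doubly sparse pattern, so by (R1) their total is at most $\frac12(1+\zeta)S$. Therefore

$$x^2\lesssim\sum_j\|X_j\|_F^2.\tag{14}$$

Finally, the two parts of $T_j$ are nearly orthogonal. In the Frobenius inner product,

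$$\langle YE_jY'^*,YG_jR^*\rangle=\operatorname{tr}(E_j^*KG_jR^*Y').$$

By (10), $K$ may be replaced here by $K-I$. Column $l$ of every $E_j$ is supported on the same sparse set. The second part of (R3), applied to each column of $R^*Y'$, bounds the sum over $j$ by $\zeta\|R^*Y'\|_F(\sum_j\|E_j\|_F^2)^{1/2}$. The term involving $R'$ is symmetric. With (13) and (14), we obtain

$$x^2\lesssim\sum_j\operatorname{Re}\langle T_j-YE_jY'^*,X_j\rangle\lesssim\Delta x+\zeta x(x+\Gamma\Delta).$$

For small $\zeta$ this gives $x\le\Gamma\Delta$, which is the first part of (7).

*Step 4: conclusion.* By (11) and (12), inequality (8) holds with $DW-W'D'$ on the left. Taking identity matrices for $D$ and $D'$ gives $\|W-W'\|_F\le\Gamma\Delta$. This yields (8) itself. Since the columns of $W'$ are bounded, it also yields the second part of (7). $\square$

### 2.6. Proof of recovery

Choose $V_+>V$ and $a'$ with $\sqrt{2V_+}<a'<a$, and let $\eta'=e^{-a'L}$. We use two sets of nodes.

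The *fine* nodes are those of Lemma 1(b), with $m=\lfloor a'L/V_+\rfloor$ in place of $k$. From now on, $\xi_i\in\mathbb R^m$ denotes the fine signature. By Lemma 2, conditionally on a typical $Y_0$ and for $i\ne l$,

$$P(\|\xi_i-\xi_l\|\le\eta')\le(M\eta')^me^{V_+m^2/2}+N^{-10}\le N^{-\frac{a'^2}{2V_+}+o(1)}+N^{-10}=o(1/n).$$

Hence w.h.p. all but $o(n)$ indices are *isolated*, meaning that their signature is at distance more than $\eta'$ from every other one.

The *coarse* nodes are those of Lemma 3, with $k=\lfloor\beta L\rfloor$ and $\beta$ chosen below. They define the vectors $h_i$.

Let $\mathcal G_N$ be the set of matrices $Y$ satisfying (2), (3), Lemma 1(a) and Lemma 3 for the coarse nodes, and the isolation property, all with fixed constants and rates. Then $P(Y\in\mathcal G_N)\to1$.

The decoder finds some $Y'\in\mathcal G_N$ whose path is within $2\delta_N$ of $\check C$ at all nodes, in the norm $N^{-1/2}\|\cdot\|_F$, and returns its normalized columns. The choice can be made measurably from a countable dense set of candidate paths, and it exists whenever $Y\in\mathcal G_N$. It remains to compare two elements $Y,Y'$ of $\mathcal G_N$ whose paths are within $3\delta_N$ at the nodes.

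Let $B(\rho)=n(\hat C_N(\rho)-\rho I)/\operatorname{tr}(\hat C_N(\rho)-\rho I)$. Using (2), (3) and $\sum_if_\rho(K)_{ii}=0$, we have in operator norm

$$B(\rho)=\frac n{\operatorname{tr}K}\,Y\big(I-\operatorname{diag}f_\rho(K)\big)Y^*+O(N^{-0.9}).$$

At each node, $\|B(\rho)-B'(\rho)\|_F\le M\eta$. For either set of nodes, put $D_j=\sqrt n\operatorname{diag}\phi_j(K)$, and define $D'_j$ from $Y'$ in the same way. Considering $B(\rho_0)$ and $\sqrt n(B(\rho_0)-B(\rho_j))$ gives

$$\|YY^*-Y'Y'^*\|_F\le MN^{0.1},\qquad\|YD_jY^*-Y'D'_jY'^*\|_F\le M\eta\sqrt n.\tag{15}$$

By the first bound and the Hoffman–Wielandt inequality, the coarse matrices satisfy $\|\Sigma-\Sigma'\|\le MkN^{-0.4}$. Lemma 1(a) then gives $\|\Sigma^{-1/2}-\Sigma'^{-1/2}\|\le N^{-1/3}$.

Apply $k^{-1/2}\Sigma^{-1/2}$ to the coarse slices in (15), and delete the exceptional indices of Lemma 3 from both samples. There are at most $n\eta^2$ of them in each, and $\|D_j\|,\|D'_j\|\le2\log N$. So Proposition 1 applies with

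$$\Delta\le e^{(M_0+1)k}\eta\sqrt n ,$$

and the second bound in (15) survives the deletion up to a factor $M\log N$.

Now apply (8) to the fine matrices $D_j,D'_j$ and sum over $j$. This gives

$$\sum_{i,l}|W_{il}|^2\|\xi_i-\xi'_l\|^2\le e^{2(M_0+M_1+2)k}\,\eta^2n .$$

The constants $M_0$ and $M_1$ do not depend on $\beta$. We choose $\beta$ so that $(M_0+M_1+2)\beta<a-a'$. The right-hand side is then $o(\eta'^2n)$, and $e^{M_1k}\Delta=o(\sqrt n)$.

Obtain $W^\circ$ from $W$ by keeping only the entries for which $l$ is isolated and $\|\xi_i-\xi'_l\|\le\eta'/2$. The last display and the second part of (7) show that $\|W-W^\circ\|_F^2=o(n)$. By the first part of (7),

$$\|Y-Y'W^{\circ*}\|_F^2=o(n).$$

By isolation, each row of $W^\circ$ has at most one nonzero entry. Restoring the $o(n)$ deleted indices, we conclude that

$$\sum_i\operatorname{dist}\Big(y_i,\bigcup_l\mathbb Cy'_l\Big)^2=o(n),$$

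which is $\mathrm{Ov}=1-o(1)$.

Without Assumption 1, take the fine nodes equispaced. Lemma 1(a) gives $\det\Sigma\ge e^{-2M_0m^2}$, and the proof applies with $V_+=2M_0$. This completes the proof of Theorem 1. $\square$

## 3. APPLICATION TO THE GLRT DETECTOR

For a test vector $x$ and a unit steering vector $p$, the generalized likelihood ratio test (GLRT) of [1] uses the statistic

$$T_N(\rho)=\frac{|x^*\hat C_N^{-1}(\rho)p|}{\sqrt{x^*\hat C_N^{-1}(\rho)x}\,\sqrt{p^*\hat C_N^{-1}(\rho)p}} .$$

Consider a receiver that scans an orthonormal basis $p_1,\dots,p_N$ of steering vectors and tunes $\rho$ later. It can discard its training data and store the bilinear forms $p_r^*\hat C_N^{-1}(\rho)p_s$. By [1], each form agrees with its SCM equivalent to within $N^{-1+\epsilon}$. The stored table reveals the training data at only slightly higher accuracy.

**Corollary 1.** *Let Assumption 1 hold and fix an integer $q\ne0$. Suppose that, for each $\rho\in\mathcal R$, the $N^2$ numbers $p_r^*\hat C_N^q(\rho)p_s$ are stored with root mean square error at most $N^{-1}e^{-a\sqrt{\log N}}$.*

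*If $a>\sqrt{2V}$, one decoder achieves $\mathrm{Ov}=1-o(1)$ w.h.p. on every such table. If $0<a<\sqrt{2V}$, there is a table, having this accuracy w.h.p., on which every decoder has $\mathrm{Ov}\to0$ in probability.*

*Proof.* The root mean square error equals $N^{-1}$ times the Frobenius error. W.h.p., the spectrum of $\hat C_N(\rho)$ lies in a fixed compact interval of $(0,\infty)$. On Hermitian matrices with spectrum in such an interval, $X\mapsto X^q$ is bi-Lipschitz in Frobenius norm.

For recovery, project the table on the Hermitian matrices with spectrum in the image interval, take the $q$-th root, and apply Theorem 1(i). For concealment, store the bilinear forms of $\check C^q$, with $\check C$ from Theorem 1(ii). In both cases a slight change of $a$ absorbs the constants. $\square$

Concealment does not affect the limiting false alarm rate. Fix $\rho$, let $x$ be a noise vector independent of the training data, and let $\check T_N$ be the statistic computed from $\check C$. By scale invariance we may take $x$ Gaussian. Given the training data, $x^*(\check C^{-1}-\hat C_N^{-1})p$ is then Gaussian, with standard deviation $O(\delta_N)$ w.h.p. The denominator is of order $\sqrt N$ and changes by a factor $1+O(\delta_N)$. Hence $\sqrt N\,|\check T_N-T_N|=O_P(\delta_N)$, and the Rayleigh approximation of [1, Theorem 3] also holds for $\check T_N$.

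## 4. NUMERICAL VALUE OF THE THRESHOLD

For white noise,

$$\mathcal E=[\lambda_-,\lambda_+],\qquad\lambda_\pm=(1\pm c^{-1/2})^2,\qquad t_\pm=t_\infty(\rho_\pm)=\rho_\pm\,\frac{1-(1-\rho_\pm)c}{(1-\rho_\pm)c}.$$

The classical formula for the modulus of two real intervals gives

$$V=\pi\,\frac{\mathcal K(\kappa)}{\mathcal K(\sqrt{1-\kappa^2})},\qquad\kappa^2=\frac{(\lambda_-+t_-)(\lambda_++t_+)}{(\lambda_-+t_+)(\lambda_++t_-)},$$

where $\mathcal K$ is the complete elliptic integral of the first kind, as a function of its modulus. For $c=1/2$ and $\mathcal R=[0.2,0.8]$, we find $t_-=0.3$, $t_+=7.2$, $\kappa^2\approx0.136$ and $V\approx2.10$. The critical constant is $\sqrt{2V}\approx2.05$.

This value is asymptotic. Since $\sqrt{\log N}$ grows slowly, we make no claim about its accuracy at practical array sizes, and we report no simulations. We leave open the critical case $a=\sqrt{2V}$, and whether a polynomial-time decoder reaches the threshold.

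## 5. REFERENCES

[1] A. Kammoun, R. Couillet, and F. Pascal, "Second order statistics of bilinear forms of robust scatter estimators," *Proc. IEEE ICASSP*, 2015.

[2] R. Couillet, A. Kammoun, and F. Pascal, "Second order statistics of robust estimators of scatter. Application to GLRT detection for elliptical signals," *J. Multivariate Anal.*, vol. 143, 2016, arXiv:1410.0817.

[3] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

[4] F. Pascal, Y. Chitour, and Y. Quek, "Generalized robust shrinkage estimator and its application to STAP detection problem," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[5] R. Couillet and M. McKay, "Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators," *J. Multivariate Anal.*, vol. 131, 2014.

[6] T. Zhang, X. Cheng, and A. Singer, "Marchenko–Pastur law for Tyler's M-estimator," arXiv:1401.3424.

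[7] J. Goes, G. Lerman, and B. Nadler, "Robust sparse covariance estimation by thresholding Tyler's M-estimator," arXiv:1706.08020.

[8] E. Romanov, G. Kur, and B. Nadler, "Tyler's and Maronna's M-estimators: non-asymptotic concentration results," arXiv:2206.10167.

[9] I. Dinur and K. Nissim, "Revealing information while preserving privacy," *Proc. PODS*, 2003.

[10] S. P. Kasiviswanathan, M. Rudelson, and A. Smith, "The power of linear reconstruction attacks," arXiv:1210.2381.

[11] B. Balle, G. Cherubin, and J. Hayes, "Reconstructing training data with informed adversaries," arXiv:2201.04845.

[12] S. E. Leurgans, R. T. Ross, and R. B. Abel, "A decomposition for three-way arrays," *SIAM J. Matrix Anal. Appl.*, vol. 14, 1993.

[13] A. Bhaskara, M. Charikar, and A. Vijayaraghavan, "Uniqueness of tensor decompositions with applications to polynomial identifiability," *Proc. COLT*, 2014.

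[14] P. K. Kothari, A. Moitra, and A. S. Wein, "Overcomplete tensor decomposition via Koszul–Young flattenings," arXiv:2411.14344.

[15] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," arXiv:1610.01980.

[16] H. Widom, "Rational approximation and n-dimensional diameter," *J. Approx. Theory*, vol. 5, 1972.

[17] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[18] A. A. Gonchar, "Zolotarev problems connected with rational functions," *Math. USSR-Sb.*, vol. 7, 1969.

[19] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[20] Z. D. Bai and J. W. Silverstein, "No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 26, 1998.

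[21] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, 2015.

[22] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, vol. 18, 2013.

[23] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[24] D. Achlioptas and F. McSherry, "Fast computation of low-rank matrix approximations," *J. ACM*, vol. 54, 2007.

[25] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Trans. Inf. Theory*, vol. 61, 2015.
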